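# The Price of Uniform Motion in Neural ODEs: Effective Potential and Failure of Gauge Fixing

Claude

*Autonomous unpublished manuscript*

## Abstract

Many neural ODEs compute the same function, and this redundancy is a gauge symmetry. Hashimoto, Hirono and Sannai proposed a regularizer favoring uniform motion as a gauge-fixing term. We ask what it still charges for a function after the gauge has been optimized. We extend the regularizer to nonlinear neural ODEs and determine its infimum on every gauge orbit, in every dimension. The answer is the data average of a function of the input-output Jacobian, and different data points interact only through one global topological label. We characterize the functions of zero cost. In the plane the cost grows as the fourth power of a winding angle, while in all other dimensions it is bounded by one absolute constant. A positive infimum is never attained. The method also gives the exact function-space cost of Jacobian regularization.

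## 1. Introduction

A regularizer is written in terms of the parameters of a neural network, but what matters for learning is its effect on the function that the network computes. This effect has been worked out for weight decay in shallow networks (Savarese et al., 2019; Ongie et al., 2020). Deep nonlinear models are harder, because one must minimize over all ways of distributing a computation among the layers.

For neural ODEs (Chen et al., 2018), Hashimoto, Hirono and Sannai (2024) described this freedom as a gauge symmetry given by spacetime diffeomorphisms. For the linear model $\dot x=w(t)x+b(t)$ they introduced

$$L_R=\int_0^1\Big(\|\dot w+w^2\|^2+|\dot b+wb|^2\Big)dt, \tag{1}$$

which vanishes when all data move with constant velocity, and interpreted it as a gauge fixing. We set the depth and the regularization strength to one, and $\|\cdot\|$ is the Frobenius norm.

A gauge-fixing term should select a representative of each gauge orbit without preferring one orbit to another. In non-Abelian gauge theory there are global obstructions to such a selection (Gribov, 1978; Singer, 1978). This suggests a question about (1): *what is its infimum on a given gauge orbit, and when is it attained?* We call the infimum the *effective potential*. It is the penalty actually imposed on the model function.

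Penalties that straighten trajectories were used by Finlay et al. (2020) and Kelly et al. (2020). The closest theoretical work is that of Marzouk, Ren and Zech (2025). They show that straight interpolation to a map has nonsingular Jacobian exactly when the Jacobian of the map has no eigenvalue in $(-\infty,0]$, and they study the resulting minimizers of an acceleration penalty. Our results also cover all orbits on which this condition fails. Tahraoui and Vialard (2016) studied the minimization of a different, covariant acceleration on diffeomorphisms of an interval.

Our results are the following.

- The effective potential of a nonlinear neural ODE is exactly an average of the potentials of linear ones, with a common choice of topological sector (Theorem 3.1).
- We find its zero set. The potential is unbounded for data dimension $d=2$. For $d\ne2$ it is bounded independently of the function, the data distribution and $d$ (Theorem 4.1, Corollary 4.2).
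- The only local minima of (1) on a gauge orbit are its zeros. In the nonlinear case, a minimizer exists precisely when straight interpolation is already a flow (Theorems 5.1 and 5.2).
- The same averaging formula holds for every Jacobian penalty of subexponential growth, including that of Finlay et al. (Theorem 6.1).

## 2. Regularization on gauge orbits

### 2.1 General neural ODEs

Let $\Omega\subset\mathbb R^d$ be the closure of a bounded connected open set, and let $\mu$ be a probability measure with support $\Omega$. A neural ODE is an equation $\dot x=F(t,x)$ on $0\le t\le1$, with $F$ smooth and globally Lipschitz in $x$. Write $\phi_t$ for its flow and $f=\phi_1|_\Omega$ for its model function.

The *gauge orbit* of $f$ consists of all neural ODEs with this model function. Two of them are related by the spacetime diffeomorphism $(t,x)\mapsto(t,\phi'_t\phi_t^{-1}(x))$, which fixes the inputs and outputs.

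Trajectories obey $\ddot x=a(t,x)$, where $a=\partial_tF+(DF)F$. In the linear model, $a=(\dot w+w^2)x+(\dot b+wb)$. The two terms of (1) are thus the derivative of $a$ and its value at the origin. We therefore define

$$\mathcal R(F)=\int_0^1\!\!\int_\Omega\|Da(t,\phi_t(x))\|^2\,d\mu(x)\,dt+\int_0^1|a(t,0)|^2dt, \tag{2}$$

which equals $L_R$ on linear models. The effective potential is

$$V(f)=\inf\{\mathcal R(F):F\text{ is in the gauge orbit of }f\}.$$

By a *path* we mean an $H^2$ map $W:[0,1]\to GL^+(d)$ with $W(0)=I$. Put

$$w=\dot WW^{-1},\qquad K=\ddot WW^{-1}=\dot w+w^2,\qquad J(W)=\int_0^1\|K\|^2dt.$$

Each input carries a path $W_x(t)=D\phi_t(x)$, the Wilson line of the gauge field $DF$ along its trajectory. Since $\ddot W_x=(Da)W_x$, the first term of (2) is $\int J(W_x)\,d\mu$. The second term can always be gauged away.

**Lemma 2.1.** *Let $\phi_t$ be a smooth family of diffeomorphisms of $\mathbb R^d$ with $\phi_0=\mathrm{id}$. There is a neural ODE with model function $\phi_1|_\Omega$, with the same paths $W_x$ for $x\in\Omega$, and with $a(t,0)\equiv0$.*

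*Proof.* Cut off the velocity field of $\phi_t$ outside a neighborhood of the trajectories of $\Omega$. Then $a$ is bounded. For the equation $\ddot y=a(t,y)$ with $y(0)=0$, the map $\dot y(0)\mapsto y(1)$ is a bounded continuous perturbation of the identity. By Brouwer's theorem some solution has $y(1)=0$. The flow $\phi_t-y(t)$ has acceleration field $a(t,x+y)-\ddot y$, which vanishes at $x=0$. ∎

### 2.2 Linear neural ODEs

The homotopy class $[W]$ of a path, with endpoints fixed, is a point $\tilde A$ of the universal cover of $GL^+(d)$ lying over $A=W(1)$. A matrix has one lift if $d=1$, a family of lifts indexed by $\mathbb Z$ if $d=2$, and two lifts if $d\ge3$. One passes between them by adding full turns in a plane. Define

$$E(\tilde A)=\inf\{J(W):[W]=\tilde A\}.$$

The paths in one class form a connected open subset of an affine space, and $J$ is continuous in $H^2$. Approximating $\ddot W$ by functions in $C_c^\infty(0,1)$ shows that the infimum can be taken over smooth paths that are affine near $t=0$ and $t=1$.

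Call a path *resonant* if $\ddot z=Kz$ has a nonzero solution $z(t)\in\mathbb R^d$ with $z(0)=z(1)=0$. Otherwise, every Dirichlet problem for $\partial_t^2-K$ is uniquely solvable.

**Lemma 2.2.** *Nonresonant paths are open and dense in each class. The infimum of $L_R$ over linear neural ODEs computing $x\mapsto Ax+v$ is the infimum of $E$ over the lifts of $A$.*

*Proof.* With $z=Wu$ the equation becomes $\ddot u=-2W^{-1}\dot W\dot u$. Resonance therefore means $\det\int_0^1U\,dt=0$, where $\dot U=-2W^{-1}\dot WU$ and $U(0)=I$. This determinant is real analytic in $W$.

Reparametrizing $W$ reparametrizes $U$. If the path waits at $I$ for almost all of the time, then $\int U\,dt$ is close to $I$. So the determinant does not vanish identically on any class, which proves the first claim.

Clearly $L_R\ge J$. The trajectory $c(t)$ of the origin satisfies $\ddot c-Kc=\dot b+wb$. For nonresonant $W$, solve $\ddot c=Kc$ with $c(0)=0$ and $c(1)=v$, and put $b=\dot c-wc$. Then $L_R=J$. ∎

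## 3. The effective potential is a data average

Every neural ODE in the orbit of $f$ gives a continuous lift $x\mapsto[W_x]$ of $Df$. Since $\Omega$ is connected, two continuous lifts differ by a single element of $\pi_1(GL^+(d))$. All of them occur, because $\phi_t$ can be composed with a loop of rotations. We call these lifts the *sectors* of the orbit.

The paths $W_x$ cannot be chosen independently, since at every time they must be the Jacobians of one injective map. The next theorem says that this constraint costs nothing.

**Theorem 3.1.** *For every $d$ and every model function $f$,*

$$V(f)=\inf_{\tilde A}\int_\Omega E(\tilde A(x))\,d\mu(x), \tag{3}$$

*where $\tilde A$ runs over the continuous lifts of $Df$.*

We cut the data into small cubes, let them fly apart, and apply a separate linear gauge transformation to each. Staircase maps are used in the theory of structured deformations to decouple a gradient from a macroscopic deformation (Del Piero and Owen, 1993); see also Alberti (1991). Here the cuts must be filled by a smooth invertible flow, with exact endpoints and negligible cost.

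*Proof.* The lower bound follows from $J(W_x)\ge E([W_x])$.

For the upper bound, fix a flow $\psi_t$ in a given sector. After a spatial cutoff and a change of time, it is compactly supported and stationary near $t=0,1$. Extend $f$ by $\psi_1$, and put $e(x)=E([t\mapsto D\psi_t(x)])$. By Lemma 2.1, it suffices to construct flows ending at $f$ for which $\int J(W_x)\,d\mu$ exceeds $\int e\,d\mu$ by arbitrarily little.

*Step 1: local models.* Let $x_0\in\Omega$. Take a smooth path $W$ in the class of $D\psi_t(x_0)$ that is affine near both ends. Let $\sigma$ be smooth, equal to $0$ near $t=0$ and to $1$ near $t=1$. Set

$$g_t(x)=W(t)x+\sigma(t)\big(f(x)-W(1)x\big).$$

Then $g_0=\mathrm{id}$, $g_1=f$ and $Dg_t(x_0)=W(t)$. For $x$ near $x_0$, the path $Dg_t(x)$ is in the class of $D\psi_t(x)$, and its cost is continuous in $x$. Hence $e$ is upper semicontinuous.

Given $\delta>0$, we can therefore choose a continuous $\bar e>e$ with $\int\bar e\,d\mu<\int e\,d\mu+\delta$. Take $W$ with $J(W)<\bar e(x_0)$.

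The loop $W(t)D\psi_t(x_0)^{-1}$ is contractible. Approximate it uniformly by a smooth contractible loop $G(t)$ equal to $I$ near both ends, and put $h_t=G(t)^{-1}g_t$. On a neighborhood of $x_0$ we then have

$$J(Dg_\bullet(x))<\bar e(x)\ \ (x\in\Omega),\qquad \|D\psi_t(x)^{-1}Dh_t(x)-I\|_{\rm op}\le\tfrac14. \tag{4}$$

Finitely many of these neighborhoods cover $\Omega$.

*Step 2: separating the cubes.* Take a cubical grid of side $\varepsilon$, with centers $c_\alpha$, whose hyperplanes are $\mu$-null. Call a cube *active* if it meets $\Omega$. For small $\varepsilon$, each active cube has a model $(g_\alpha,G_\alpha,h_\alpha)$ satisfying (4) for $|x-c_\alpha|_\infty\le2\varepsilon$, and

$$\|D\psi_t(x)^{-1}D\psi_t(y)-I\|_{\rm op}\le\tfrac18\qquad\text{if }|x-y|_\infty\le\varepsilon.$$

For the other cubes put $h_{\alpha,t}=\psi_t$. Choose a smooth partition of unity $\chi_\alpha$ supported in $|y-c_\alpha|_\infty<\varepsilon$, so that $\chi_\alpha(c_\alpha)=1$.

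Let $\ell=\Lambda\ell_0$, where $\Lambda$ is a large constant and $\ell_0$ is smooth, positive on $(0,1)$, and equal to $t$ near $0$ and to $1-t$ near $1$. For $|x-y|_\infty\le\varepsilon$ define

$$P_t(x,y)=\sum_\alpha\chi_\alpha(y)h_{\alpha,t}(x)+\ell(t)\psi_t(y).$$

The $y$-derivative of the sum is $\sum_\alpha(h_{\alpha,t}(x)-\psi_t(x))\,D\chi_\alpha(y)$. It has compact support and vanishes at $t=0,1$, so it is $O(\ell_0(t))$. For large $\Lambda$ we obtain

$$\partial_xP_t=D\psi_t(x)(I+B_1),\qquad \partial_yP_t=\ell\,D\psi_t(x)(I+B_2),\qquad \|B_i\|_{\rm op}\le\tfrac14. \tag{5}$$

For $0<\eta<\varepsilon/2$, call the closed $\eta$-neighborhood of the grid hyperplanes the *walls*, and call the rest of each cube its *core*. Let $q$ act on each coordinate by a smooth nondecreasing staircase function, with $q=c_\alpha$ on the core of cube $\alpha$. Then $|q(x)-x|_\infty\le\varepsilon$, and $\Delta=Dq$ is diagonal and nonnegative.

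Put $\Phi_t(x)=P_t(x,q(x))$ and $N=(I+\ell\Delta)^{-1}$. By (5),

$$D\Phi_t=D\psi_t\,\big[I+B_1N+B_2(I-N)\big]\,N^{-1}. \tag{6}$$

The bracket is within $1/2$ of $I$, so $\Phi_t$ is a local diffeomorphism. It is proper because $\Phi_t(x)-(1+\ell)x$ is bounded. Hence it is a diffeomorphism of $\mathbb R^d$. Also $\Phi_0=\mathrm{id}$ and $\Phi_1=f$. On the core of cube $\alpha$,

$$\Phi_t(x)=h_{\alpha,t}(x)+p_\alpha(t),\qquad p_\alpha=\ell\,\psi_t(c_\alpha).$$

*Step 3: independent gauge transformations.* For each active cube choose a smooth homotopy $G_\alpha^s$ from the constant loop to $G_\alpha$, equal to $I$ near $t=0,1$. Cut off the vector field $z\mapsto(\partial_sG_\alpha^s)(G_\alpha^s)^{-1}z$ outside a large ball, and integrate it in $s$. This gives diffeomorphisms $\theta_{\alpha,t}$, supported in a ball independent of $\Lambda$ and $\eta$. They equal $G_\alpha(t)$ on the image of the cube under $h_{\alpha,t}$, and they are the identity near $t=0,1$.

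Choose $\tau>0$ so that, on each of $[0,\tau]$ and $[1-\tau,1]$, all $\theta_{\alpha,t}$ are the identity and $P_t$ is affine in $t$. Increase $\Lambda$ until the supporting balls, translated by $p_\alpha(t)$, are disjoint for $\tau\le t\le1-\tau$. The translated maps combine into a diffeomorphism $\Theta_t$.

The flow $\phi_t=\Theta_t\circ\Phi_t$ ends at $f$ and equals $g_{\alpha,t}+p_\alpha(t)$ on each active core. Thus $J(W_x)<\bar e(x)$ for every $x\in\Omega$ outside the walls.

*Step 4: the walls.* The smooth function $\tilde P_t=\Theta_t\circ P_t$ does not depend on $\eta$. By (6), $W_x^{-1}=NQ$ with $Q$ bounded independently of $\eta$. Therefore

$$\ddot W_xW_x^{-1}=\big((\partial_t^2\partial_x\tilde P)\,N+(\partial_t^2\partial_y\tilde P)\,\Delta N\big)Q.$$

This vanishes outside $[\tau,1-\tau]$. Inside that interval it is bounded independently of $\eta$, since $\|N\|_{\rm op}\le1$ and $\|\Delta N\|_{\rm op}\le1/\ell$.

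The measure of the walls tends to zero with $\eta$. For small $\eta$ we conclude that $\int J(W_x)\,d\mu<\int e\,d\mu+2\delta$. ∎

## 4. The shape of the effective potential

Call a matrix $A$ *admissible* if it has no eigenvalue in $(-\infty,0]$. This is the condition for the segment

$$S_A(t)=(1-t)I+tA$$

to be a path. Let $\mathcal U$ be the set of classes $[S_A]$ of admissible matrices, and let $\overline{\mathcal U}$ be its closure in the universal cover. For $d=2$, let $\theta(\tilde A)\in\mathbb R$ be the lifted rotation angle in the polar decomposition. The symbol $\asymp$ denotes comparison up to absolute constants.

**Theorem 4.1.**

1. *$E(\tilde A)=0$ if and only if $\tilde A\in\overline{\mathcal U}$. A matrix in $GL^+(d)$ has such a lift if and only if each of its negative eigenvalues has even algebraic multiplicity.*
2. *For $d=2$, we have $1+E(\tilde A)\asymp1+\theta(\tilde A)^4$.*
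3. *There is an absolute constant $C$ such that $E(\tilde A)\le C$ for all $d\ne2$ and all $\tilde A$.*

The proof is in Appendix A. The main point of part 3 is its independence of $d$. The segment $S_A$ may cross the singular matrices $d$ times, and removing the crossings in pairs by rotations would give only $O(d)$. We remove arbitrarily many at once with a force $K$ of rank one and bounded size.

**Corollary 4.2.** *We have $V(f)=0$ if and only if $Df$ has a continuous lift with values in $\overline{\mathcal U}$. For $d\ne2$, every model function satisfies $V(f)\le C$. For $d=2$, if $\theta(x)$ is a continuous polar angle of $Df(x)$, then*

$$1+V(f)\asymp1+\min_{k\in\mathbb Z}\int_\Omega|\theta(x)-2\pi k|^4d\mu(x).$$

*Proof.* The infimum over sectors in (3) is a minimum, by part 2 if $d=2$ and by finiteness otherwise. Now apply Theorem 4.1. For the first claim, use that $\overline{\mathcal U}$ is closed and $\mu$ has full support. ∎

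For example, $x\mapsto\mathrm{diag}(-1,-2)x$ and every model function $C^1$-close to it have positive potential. The regularizer therefore does prefer some orbits to others.

There is also a purely global obstruction. Let $f$ be holomorphic and injective near a closed disc, with $\arg f'$ varying by more than $2\pi$, as for a conformal map onto a spiral. Each matrix $Df(x)$ has zero cost as a linear model. However, every continuous lift passes through an admissible matrix in a class other than that of its segment, so $V(f)>0$. The same holds for $f\times\mathrm{id}$ in every higher dimension.

## 5. When does the regularizer fix the gauge?

### 5.1 Linear neural ODEs

Sectors cannot be deformed into each other, so one might expect a local minimum in each. This does not happen.

**Theorem 5.1.** *Consider the linear neural ODEs with $w,b\in H^1$ that compute a given affine map. Every local minimizer of $L_R$ on this set has $L_R=0$.*

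*Proof.* Write the flow as $W(t)x+c(t)$, and put

$$Y=(W\ \ c),\qquad \hat W=\begin{pmatrix}W&c\\0&1\end{pmatrix},\qquad \hat K=(K\ \ \ \dot b+wb).$$

Then $\ddot Y=\hat K\hat W$ and $L_R=\int\|\hat K\|^2dt$. The orbit consists of the $Y\in H^2$ with prescribed endpoints and invertible $W$. Let $Y$ be a local minimizer.

Suppose $W$ is nonresonant. For $s$ near $1$, the equation $\ddot Y_s=s\hat K\hat W_s$ has a solution near $Y$ with the same endpoints. Its cost is $s^2L_R$, so $L_R=0$.

Suppose instead that $z$ is a nonzero Dirichlet solution of $\ddot z=Kz$. For any $\xi\in\mathbb R^{d+1}$, the flows $Y_s=Y+s\,z\xi^{\mathsf T}$ have the same endpoints and the same $\hat K$. For small $s$ they are therefore local minimizers as well. The first variation at $Y_s$ is

$$2\int_0^1\langle M_s,\ \delta\ddot Y-K\,\delta Y\rangle\,dt,\qquad M_s=\hat K\hat W_s^{-\mathsf T}.$$

Its vanishing gives $\ddot M_s=K^{\mathsf T}M_s$, and in particular $M_s\in C^1$. It also gives $M_s(0)=0$, because $\delta\dot Y(0)$ is free.

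With $u=\hat W^{-1}(z,0)$ we have $\hat W_s=\hat W(I+s\,u\xi^{\mathsf T})$, and hence

$$M_s-M_0=-\frac{s\,(M_0\xi)\,u^{\mathsf T}}{1+s\langle u,\xi\rangle}.$$

Both $M_0$ and $u$ vanish at $t=0$. Thus $M_s-M_0$ solves a linear second-order equation with zero Cauchy data, and it vanishes identically. The zeros of $z$, and so of $u$, are isolated. It follows that $M_0\xi=0$ for all $\xi$, that is, $\hat K=0$. ∎

Consequently, if $A$ has a negative eigenvalue, then $\sup_t\|w(t)\|\to\infty$ along every minimizing sequence for $x\mapsto Ax+v$. Otherwise $\dot w=K-w^2$ would make a subsequence bounded in $H^1$. By Lemma 2.2 and lower semicontinuity, its weak limit would minimize $J$ among paths ending at $A$. Theorem 5.1, applied with $b=0$, would make this path $S_A$, which is singular.

### 5.2 General neural ODEs

**Theorem 5.2.** *The infimum $V(f)$ is attained if and only if $(1-t)x+tf(x)$ is injective on $\Omega$, with invertible Jacobian, for every $t\in[0,1]$. In that case $V(f)=0$, and every minimizing flow is this interpolation on $\Omega$, up to a time-dependent translation.*

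*Proof.* If $F$ is a minimizer, Theorem 3.1 forces equality throughout

$$\mathcal R(F)\ge\int J(W_x)\,d\mu\ge\int E([W_x])\,d\mu\ge V(f).$$

So almost every $W_x$ minimizes $J$ in its class. Together with $b=0$ it is a local minimizer of $L_R$, and Theorem 5.1 gives $\ddot W_x=0$. By continuity this holds on all of $\Omega$. Since the interior of $\Omega$ is connected, $\phi_t(x)=(1-t)x+tf(x)+c(t)$ there.

Conversely, under the stated condition the spacetime map $(t,x)\mapsto(t,(1-t)x+tf(x))$ is an embedding near $[0,1]\times\Omega$. Its velocity extends to a compactly supported field, for which $J(W_x)=0$ on $\Omega$. Lemma 2.1 then gives $\mathcal R=0$. ∎

In particular, for any loss depending only on $f$ and any $\lambda>0$, a global minimizer of $\mathrm{loss}+\lambda\mathcal R$ must have $\mathcal R=0$.

## 6. Jacobian regularization

Let $L\ge0$ be a continuous function on matrices. Define

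$$\mathcal R_L(F)=\int_0^1\!\!\int_\Omega L\big(DF(t,\phi_t(x))\big)\,d\mu\,dt,\qquad E_L(\tilde A)=\inf_{[W]=\tilde A}\int_0^1L(\dot WW^{-1})\,dt,$$

where the infimum is over smooth paths. The Jacobian penalty of Finlay et al. (2020) is the case $L(w)=\|w\|^2$. There $E_L$ is the squared distance from the identity in the right-invariant Frobenius metric on the universal cover.

**Theorem 6.1.** *If $\log(1+L(w))=o(\|w\|)$ as $\|w\|\to\infty$, then the infimum of $\mathcal R_L$ on the orbit of $f$ is given by (3) with $E_L$ in place of $E$.*

*Proof.* Repeat Steps 1–3 of Theorem 3.1 with model paths that are constant near both ends. Reparametrizations with bounded derivative show that this restriction does not change $E_L$. Shift the grid so that the walls have measure $O(\eta)$. Almost every shift works, because the marginal distribution functions of $\mu$ are differentiable almost everywhere. Choose $q$ with $\|\Delta\|_{\rm op}=O(1/\eta)$.

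For small $\tau$, the function $P_t$ now equals $x+\ell y$ on $[0,\tau]$ and $f(x)+\ell f(y)$ on $[1-\tau,1]$. On these intervals (5) holds for any $\ell\ge0$. Let $0\le\zeta\le1$ be smooth, vanish near $t=0,1$, and equal $1$ on $[\tau,1-\tau]$. Replace $\ell$ by

$$\ell_\eta=\eta^{1-\zeta}(\ell+\eta)^\zeta-\eta.$$

This leaves the paths on the cores unchanged. On the end intervals, (6) gives

$$\|\dot W_xW_x^{-1}\|=O\Big(\frac{|\dot\ell_\eta|}{\ell_\eta+\eta}\Big)=O(\log(1/\eta)).$$

On the middle interval this quantity is bounded, as in Step 4. The walls therefore contribute at most $\eta^{1-o(1)}$, which tends to zero. ∎

For the strain penalty $L(w)=\|(w+w^{\mathsf T})/2\|^2$ we obtain a closed formula:

$$\inf\mathcal R_L=\int_\Omega\sum_{i=1}^d\log^2s_i(Df(x))\,d\mu(x), \tag{7}$$

where the $s_i$ are the singular values. Indeed, at almost every time $\frac d{dt}\log s_i(W)=\langle u_i,wu_i\rangle$ for a suitable orthonormal basis of left singular vectors. The Cauchy–Schwarz inequality gives $E_L\ge\sum\log^2s_i$. If $A=RH$ is the polar decomposition, equality holds for $R(t)H^t$, where $R(t)$ is any path of rotations ending at $R$.

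The same argument gives (7) for $L(w)=\|w\|^2$ whenever $Df$ is symmetric positive definite, as for smooth optimal transport maps. The integrand is the Hencky energy, whose geodesic meaning for a single matrix is due to Neff, Eidel and Martin (2016). Theorem 6.1 shows that one flow can approach these pointwise values simultaneously.

## 7. Conclusions

The uniform-motion regularizer selects a gauge exactly on the orbits that already contain uniform motion. On all other orbits it has no minimizer, and the penalty it imposes on the model function is given by (3). That penalty detects negative eigenvalues and the winding of the Jacobian. Outside the plane, it cannot exceed an absolute constant however complicated the function is.

We have allowed all smooth vector fields, and our construction moves data far from the input domain. If the architecture is restricted, or if a data-averaged kinetic or acceleration energy is added, (3) remains a lower bound. We have not determined the exact infimum in those settings.

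## 8. Impact statement

This work is theoretical. It shows that regularizers intended to simplify a neural ODE can favor diverging weights and finely fragmented flows, which may be relevant to their design. We foresee no specific societal risk.

## Appendix A. Proof of Theorem 4.1

For $d=1$ every $A$ is admissible, so assume $d\ge2$. The cost is invariant under orthogonal conjugation. We may thus use a real Schur form, with the eigenvalues in any order that keeps conjugate pairs together.

### A.1 Three observations

**(a) Correcting an endpoint.** Suppose paths $W_n$ converge in $H^2$ to a matrix function, possibly singular, whose endpoint $A$ is invertible. Add $\chi(t)(A-W_n(1))$, where $\chi(1)=1$ and $\chi$ is supported on a final interval on which the limit is invertible. The new paths end at $A$, and their costs change by $o(1)$.

**(b) Splitting double eigenvalues.** Two equal real eigenvalues give a Schur block $\left(\begin{smallmatrix}\lambda&c\\0&\lambda\end{smallmatrix}\right)$. Adding $\left(\begin{smallmatrix}0&\epsilon\\-\epsilon&0\end{smallmatrix}\right)$, with $\epsilon\ne0$ and $\epsilon c\ge0$, makes them nonreal. Hence all real eigenvalues of even multiplicity can be removed by an arbitrarily small perturbation.

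**(c) Turning in the plane.** Let $z(t)\in\mathbb R^2\setminus\{0\}$ solve $\ddot z=Kz$ on an interval $T$ with $|T|\int_T\|K\|\le1/4$. Then the net change of its angle is less than $2\pi$ in absolute value.

To see this, let $t_0$ minimize $|z|$ on $T$, and put $l(t)=z(t_0)+(t-t_0)\dot z(t_0)$. Then $|l|$ is nondecreasing as $t$ moves away from $t_0$ in $T$. Taylor's formula gives $|z(t)-l(t)|\le\frac14\max_{[t_0,t]}|z|$, and hence $|z-l|\le|l|/3$. The angle between $z$ and $l$ stays below $\pi/2$, and $l$ turns by less than $\pi$.

### A.2 The zero set

If $[S_{A_n}]\to\tilde A$, observation (a) gives paths in the class $\tilde A$ with cost tending to zero.

Conversely, suppose $[W_n]=\tilde A$ and $J(W_n)\to0$. The difference $W_n-S_A$ vanishes at both ends, so

$$\|W_n-S_A\|_\infty\le\|K_n\|_{L^1}\|W_n\|_\infty.$$

Thus $W_n\to S_A$ uniformly, and $\det S_A\ge0$. An eigenvalue $-\lambda<0$ gives a zero of $\det S_A$ of the same multiplicity at $t=1/(1+\lambda)$. All these multiplicities are therefore even.

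Whenever they are even, (b) gives admissible matrices $A_\epsilon\to A$, and by (a) their classes approach a lift of $A$ of zero cost. It remains to show that the given lift $\tilde A$ is such a limit.

Suppose every negative eigenvalue has a one-dimensional eigenspace. Then $S_A$ lies in the manifold with boundary $\{\det\ge0,\ \operatorname{rank}\ge d-1\}$. The inclusion of its interior $GL^+(d)$ is a homotopy equivalence. Hence all paths ending at $A$ and uniformly close to $S_A$ have the same class. This applies to $W_n$ and to the corrected segments $S_{A_\epsilon}$, so $[S_{A_\epsilon}]\to\tilde A$.

Otherwise, we can take the first Schur block to be $-\lambda I_2$. Both signs of $\epsilon$ are allowed in that block. They give two lifts in $\overline{\mathcal U}$ that differ by a full turn. For $d\ge3$ these are all the lifts. For $d=2$ they are the lifts with $\theta=\pm\pi$, and (c), applied to a column of $W_n$, excludes all others. This proves part 1.

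### A.3 The plane

Write $A=R_\theta H$, with $\theta=\theta(\tilde A)$ and $H$ positive definite. Let $\sigma$ be a fixed smooth step function as in Section 3. Put $R=R_{\sigma(t)\theta}$ and $W=RS_H$. Then

$$K=\ddot RR^{-1}+2\dot R\,\dot S_HS_H^{-1}R^{-1},\qquad \|\dot S_HS_H^{-1}\|_{\rm op}\le\frac1{\min(t,1-t)}.$$

Since $\dot R=0$ near both ends, $E(\tilde A)\le C(\theta^2+\theta^4)$.

For the lower bound, let $W$ be any path in the class and let $v$ be an eigenvector of $H$. By homotopy invariance, $W(t)v$ turns through the angle $\theta$. Put $m=\int\|K\|\le J(W)^{1/2}$ and $n=\lfloor2\sqrt m\rfloor+1$. Divide $[0,1]$ into at most $2n$ intervals, each of length at most $1/n$ and with $\int\|K\|\le m/n$. Observation (c) gives

$$|\theta|\le4\pi n\le4\pi\big(1+2J(W)^{1/4}\big).$$

This proves part 2.

### A.4 A force of rank one

The next lemma combines the classical use of a rank-one perturbation to prescribe interlacing eigenvalues (see Golub, 1973) with a matrix scaling argument (Marshall and Olkin, 1968). The scaling makes the bound independent of the conditioning of the eigenvectors.

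**Lemma A.1.** *There is an absolute constant $C_0$ such that every matrix $A$ of even size with spectrum in $(-\infty,-1]$ is the endpoint of a path with $J\le C_0$.*

*Proof.* All zeros of $\det S_A$ lie in $(0,1/2]$. List those of odd multiplicity as

$$\sigma_1<\tau_1<\dots<\sigma_m<\tau_m.$$

If $m=0$, use part 1. Otherwise we will move one zero from each $\tau_i$ to $\sigma_i$. Write $\tau_i=1/(1+\lambda_i)$ and choose eigenvectors $Av_i=-\lambda_iv_i$. Partial fractions give

$$\Pi(t):=\prod_i\frac{1-t/\sigma_i}{1-t/\tau_i}=1-t\sum_i\frac{\rho_i}{1-t/\tau_i}. \tag{8}$$

By interlacing, $\Pi\to-\infty$ as $t\uparrow\tau_i$, so every $\rho_i$ is positive.

*The strength of the force.* Fix a smooth concave function $z$ with $z(t)=t$ on $[0,2/3]$, with $z(1)=0$, and affine near $1$. For $p>0$ put

$$\beta=t+pz,\qquad \kappa=\ddot\beta/\beta\le0,\qquad \alpha(t)=(1+p)\beta(t)\int_t^1\beta(s)^{-2}ds.$$

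Both $\alpha$ and $\beta$ solve $\ddot y=\kappa y$, with boundary values $(1,0)$ and $(0,1)$ respectively. The function $\kappa$ is supported in $[2/3,1)$, and $|\kappa|\le|\ddot z|/z$ for every $p$.

On $[0,2/3]$ we have $\beta=(1+p)t$ and $\alpha=1-t+p't$, where $p'$ depends continuously on $p$. Taylor's formula gives

$$p=\int_0^1(1-s)|\kappa|\beta\,ds,\qquad p'=\int_0^1(1-s)|\kappa|\alpha\,ds.$$

The ratio $\alpha/\beta$ is decreasing, and its value at $2/3$ is $(\frac12+p')/(1+p)$. Hence $p'\le p(\frac12+p')/(1+p)$. It follows that

$$0\le p'\le p/2,\qquad \alpha\le\beta/2\ \text{ on }[2/3,1]. \tag{9}$$

Since $\lambda_i\ge1$, the numbers $r_i=\rho_i/(p\lambda_i-p')$ are positive. Their sum tends to $\infty$ as $p\to0$ and to $0$ as $p\to\infty$. Choose $p$ with $\sum r_i=1$.

*The direction of the force.* The $v_i$ are independent, so

$$\tfrac12\Big|\sum c_iv_i\Big|^2-\sum r_i\log c_i$$

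has a minimum on the positive orthant. There $u=\sum c_iv_i$ satisfies $c_i\langle v_i,u\rangle=r_i$, and in particular $|u|=1$. Define

$$W=(I-uu^{\mathsf T})S_A+uu^{\mathsf T}(\alpha I+\beta A).$$

Then $W(0)=I$, $W(1)=A$ and $\ddot W=\kappa\,uu^{\mathsf T}W$. Away from the zeros of $\det S_A$, the matrix determinant lemma gives

$$\frac{\det W}{\det S_A}=u^{\mathsf T}(\alpha I+\beta A)S_A^{-1}u=\sum_ir_i\,\frac{\alpha-\lambda_i\beta}{1-t/\tau_i}. \tag{10}$$

On $[2/3,1]$, every numerator and denominator in the sum is negative, by (9). So $W$ is invertible there.

On $[0,2/3]$, the sum equals $\Pi$ by (8). On this interval $W=I+tM$ for a constant matrix $M$, and $\det W=\Pi\det S_A$ has full degree and only real zeros of even multiplicity. By (b), there are matrices $M_\epsilon\to M$ without real eigenvalues.

Solve $\ddot W_\epsilon=\kappa\,uu^{\mathsf T}W_\epsilon$ with initial data $(I,M_\epsilon)$. For small $\epsilon$ the solution is invertible on all of $[0,1]$, and its cost is $\int\kappa^2dt$. Observation (a) now proves the lemma with $C_0=1+\int(\ddot z/z)^2dt$. ∎

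### A.5 The bound independent of dimension

Costs add over triangular blocks. Let $A=\left(\begin{smallmatrix}A'&B\\0&A''\end{smallmatrix}\right)$, and let $W'$ and $W''$ be paths to $A'$ and $A''$. By Lemma 2.2 we may assume, at arbitrarily small extra cost, that $W'$ is nonresonant. Solve $\ddot X=K'X$ with $X(0)=0$ and $X(1)=B$. The path $\left(\begin{smallmatrix}W'&X\\0&W''\end{smallmatrix}\right)$ has $K=K'\oplus K''$, so its cost is $J(W')+J(W'')$.

Now let $d\ge3$ and $\det A>0$. Arrange a real Schur form with four diagonal blocks, of which the first three may be empty:

- $A_1$ has even size and spectrum in $(-\infty,-1]$.
- $A_2$ has even size and spectrum in $(-1,0)$.
- $A_3$ is admissible.
- $A_4$ has size two and positive determinant.

This is possible because the numbers of eigenvalues in $(-\infty,-1]$ and in $(-1,0)$ have the same parity. If both are odd, put one of each into $A_4$. If both are even, put into $A_4$ two eigenvalues from the same interval, a conjugate pair, or two positive eigenvalues.

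Lemma A.1 bounds the cost of $A_1$. It also bounds that of $A_2$, because the time reversal $W(t)\mapsto W(1-t)W(1)^{-1}$ preserves $J$ and inverts the endpoint. The block $A_3$ costs nothing.

By part 2, the block $A_4$ has two paths of bounded cost whose angles lie in $[-2\pi,2\pi]$ and differ by $2\pi$. The two resulting paths to $A$ differ by a full turn, so they represent both lifts of $A$. Their costs are bounded by an absolute constant, which proves part 3. ∎
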